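# Binary Trees and the Reach of the Harmonic Component in Graphical Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graphical games with bounded utility differences whose harmonic component involves only a few players. Such a perturbation is *screened* if, in some approximate Nash equilibrium, everybody far from those players follows a maximizer of the potential. First we show that screening fails on every class of bounded-degree graphs that contains arbitrarily deep binary trees with bounded stretch. The counterexamples use large action sets. Then we show that these trees are the only obstruction when degrees are bounded and the bridgeless components have subexponential growth. This gives exact criteria for bounded-degree forests and minor-closed classes. Finally we prove that two-action games are screened wherever the graph is locally a forest, whatever its degrees and growth.

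## 1. Introduction

Every finite game is the sum of a non-strategic, a potential and a harmonic component (Candogan et al., 2011). Arditti, Como and Fagnani (2020) showed that for graphical games (Kearns et al., 2001) this decomposition is local. In their example, one player of a majority game is given a different utility, and the harmonic component stays next to her. They propose the decomposition as a tool for studying equilibria of perturbed potential games.

The basic question in that programme is whether a local harmonic component has a local effect on equilibrium. Without the perturbation, any maximizer of the potential is a pure equilibrium. We ask whether it can be repaired, up to an error $\varepsilon$, within a distance from the perturbation that does not depend on the size of the network.

Earlier results rely on smallness or on special structure. Candogan et al. (2011) bound the equilibrium error of a maximizer by the norm of the harmonic component. Arditti, Como, Fagnani and Vanelli (2020) give sufficient conditions for pure equilibria to survive a perturbation. Neuman and Tuschmann (2026) prove locality when best responses form a contraction. The closest work is by Babichenko and Tamuz (2016), who bound the number of better responses of each player in an unperturbed potential game on a slowly growing graph. Hutchcroft et al. (2026) relate amenability to a different problem, coordination by local communication. Here the perturbation is as strong as the other interactions, and pure equilibria may not exist.

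We find that the obstruction is the presence of binary trees, the same one that characterizes the failure of Rosenblatt's (1974) supramenability for groups.

- Theorem 1 shows that on any bounded-degree graph containing a deep binary tree with bounded stretch, one player can displace exponentially many others in every approximate equilibrium. The action sets grow with the depth.
- Theorem 2 is a converse for graphs assembled along bridges from pieces of subexponential growth. Some of these graphs grow exponentially.
- Theorem 3 shows that the number of actions matters. With two actions, perturbations are screened on all locally tree-like graphs.

## 2. Graphical games and harmonic perturbations

### 2.1 Graph-theoretic notation

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite and undirected. We write $\mathcal N_i$ for the neighbourhood of $i$, $d$ for the graph distance, and $B_r(S)$ for the set of nodes within distance $r$ of $S$. The *bridgeless components* are the connected components left after deleting all bridges. In a forest they are single nodes.

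A class of graphs has *subexponential growth* if all its balls of radius $s$ have at most $\gamma(s)$ nodes, where $s^{-1}\log\gamma(s)\to0$.

An *$L$-embedded binary tree of depth $h$* is an injective map from the complete binary tree of depth $h$ to $\mathcal V$ that sends adjacent nodes to nodes at distance at most $L$. A class is *supramenable* if, for every $L$, the depth of the $L$-embedded binary trees in its graphs is bounded. The name follows the characterization of supramenable groups by Kellerhals et al. (2013). Subexponential growth implies supramenability, since an embedding gives $2^h\le\gamma(Lh)$.

### 2.2 Graphical games

In a $\mathcal G$-game each player $i\in\mathcal V$ has finitely many actions, and her utility $u_i$ depends only on her action and those of $\mathcal N_i$. Write $x\sim_i y$ if the profiles $x,y$ differ at most in entry $i$. Throughout we assume
$$|u_i(x)-u_i(y)|\le1\qquad\text{for }x\sim_i y. \tag{1}$$

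Functions of profiles are extended to mixed profiles $\sigma$ by expectation, and $|\sigma_i-\sigma_i'|$ denotes total variation distance. The *gain* of $i$ from $a$ to $b$ is $u_i(b,\sigma_{-i})-u_i(a,\sigma_{-i})$. By (1), passing from $\sigma$ to $\sigma'$ changes any gain of $i$ by at most
$$2\sum_{j\in\mathcal N_i}|\sigma_j-\sigma_j'|. \tag{2}$$

A player is *$\varepsilon$-stable* if all her gains from actions in her support are at most $\varepsilon$. This is a closed condition on $\sigma$. An *$\varepsilon$-equilibrium* is a profile at which everybody is $\varepsilon$-stable. It is in particular an *$\varepsilon$-Nash equilibrium*, meaning that nobody can raise her expected utility by more than $\varepsilon$.

### 2.3 Perturbations and screening

A *perturbed potential game* is a $\mathcal G$-game $u$, a set $D$ of *defects*, and a function $\phi$ such that
$$u_i(x)-u_i(y)=\phi(x)-\phi(y)\qquad\text{for } i\notin D,\ x\sim_i y. \tag{3}$$

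Every game has a canonical description of this kind. In the decomposition $u=u_{\mathcal N}+u_{\mathcal P}+u_{\mathcal H}$, take for $\phi$ the potential of $u_{\mathcal P}$, and for $D$ the set of players with nonzero utility in $u_{\mathcal H}$.

Suppose that $u$ arises from a potential $\mathcal G$-game by changing the utility of one player $o$. The change is a game among the players of $B_1(o)$, and its three components remain of their respective types when the other players are added with zero utilities. By uniqueness of the decomposition, $u_{\mathcal H}$ is supported on $B_1(o)$, and the canonical potential differs from the original one by a function of the actions in $B_1(o)$.

**Definition.** A perturbed potential game is *$(\varepsilon,R)$-screened* if, for every pure maximizer $x^*$ of $\phi$, some $\varepsilon$-equilibrium coincides with $x^*$ outside $B_R(D)$. A class of graphs *screens* if, for all $\varepsilon>0$ and $k$, there is $R$ such that every perturbed potential game on a graph of the class with $|D|\le k$ is $(\varepsilon,R)$-screened.

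## 3. Screening and the geometry of the graph

**Theorem 1.** *For all $L$ and $\Delta$ there are $\varepsilon>0$ and $h_0$ with the following property. Let $\mathcal G$ have degrees at most $\Delta$ and an $L$-embedded binary tree of depth $h\ge h_0$. Then there is a finite $\mathcal G$-game $u$, obtained from a potential game by changing one player's utility, such that in every $\varepsilon$-Nash equilibrium at least $2^{h/2}$ players deviate from $x^*$ with probability at least $1/4$. Here $x^*$ is any maximizer of the original potential or of the potential of $u_{\mathcal P}$.*

Hence a bounded-degree class that screens must be supramenable. The next result is a partial converse.

**Theorem 2.** *A supramenable class of bounded degree screens if its bridgeless components have subexponential growth.*

For two-action games, binary trees are no longer an obstruction by themselves.

**Theorem 3.** *Consider a perturbed potential game with at most $k$ defects, in which all other players have two actions. Let $R=1+2k\lceil 9/\varepsilon^2\rceil$. If $B_R(D)$ induces a forest, the game is $(\varepsilon,R)$-screened.*

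Theorem 3 needs no degree bound. It applies to every tree. It also applies, with high probability, to any fixed set of defects in a large random regular graph of fixed degree.

Theorems 1 and 2 together classify several families.

**Corollary 4.**

1. *A bounded-degree class whose bridgeless components have subexponential growth, such as a class of forests, screens if and only if it is supramenable.*
2. *For $\Delta\ge3$, the graphs of degree at most $\Delta$ in a minor-closed class screen if and only if the class omits some tree.*
3. *Consider a finitely generated group that is nonamenable or elementary amenable. The finite subgraphs of its Cayley graph screen if and only if it has subexponential growth.*
4. *No infinite family of bounded-degree expanders screens.*

*Proof.* Item 1 is immediate.

In item 2, a class containing all trees is covered by Theorem 1. Otherwise some complete binary tree, of depth $h$, is excluded as a minor. In a breadth-first search tree of depth $s$, the nodes whose subtree contains a rooted subdivision of the binary tree of depth $h-1$ lie on one path. Removing this path leaves $O(s)$ subtrees. By induction on $h$, balls have $O(s^h)$ nodes, so Theorem 2 applies.

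In item 3, nonamenable groups contain a Lipschitz-embedded infinite binary tree (Kellerhals et al., 2013). So do elementary amenable groups of exponential growth, since they contain a free subsemigroup on two generators (Chou, 1980).

In item 4, a fixed power of an expander contains binary trees of linear size (Friedman and Pippenger, 1987). ∎

### 3.1 Examples

*Exponential growth is compatible with screening.* Consider the finite truncations of the following rooted tree. A node at depth $s$ has one child if $s \bmod 4^j\ge4^j-j$ for some $j\ge1$, and two children otherwise. Since $\sum_j j4^{-j}=4/9$, there are at least $2^{5s/9}$ nodes at depth $s$.

Given $L$, choose $t$ with $2^t>2(t+1)L+1$, and then $j>2(t+2)L$. Every ray crosses an unbranched path of length $j$ once in every $4^j$ levels. In an $L$-embedded binary tree, a node with $t$ generations of descendants cannot lie within distance $L$ of the midpoint of such a path, because its descendants would not fit. So all but the last $t$ levels stay in one component of the complement of these midpoints, which has bounded size. The class is supramenable, and it screens.

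*Exact equilibria need not be screened.* On the path $0,1,\dots,n$ with actions $\pm1$, let
$$\phi(x)=\sum_{l=1}^n\frac{n+1-l}{4n}\,x_{l-1}x_l ,$$
and make player $0$ a defect with utility $-x_0/2$. Every other player gains at least $1/(2n)$ by matching her predecessor. For $\varepsilon<1/(2n)$, everybody therefore plays $-1$ in every $\varepsilon$-equilibrium, although the all-ones profile maximizes $\phi$. Thus the radius in Theorem 3 must be at least of order $1/\varepsilon$.

## 4. Proofs

### 4.1 Proof of Theorem 1

We first build a function on a tree whose approximate critical points pass a constraint from each node to most of its children. Then we realize it as a finite game.

**An oscillating map.** Put $K=2^{14}$ and $N=2^{24}$. For $E=\mathbb R^n$, let $\widehat E$ be the space of complex functions on $\{\pm1\}^n$. It is a real Euclidean space with inner product $\operatorname{Re}\mathbb E_\omega[a(\omega)\overline{b(\omega)}]$, where $\omega$ is uniform. Define
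$$\Phi:E\to\widehat E,\qquad \Phi(z)(\omega)=e^{\mathrm iN\langle\omega,z\rangle}.$$
This is a Fourier feature map (Rahimi and Recht, 2007). Its use to obtain large derivatives from small amplitudes is in the spirit of Nash (1954).

The second moment of $\langle\omega,t\rangle$ is $|t|^2$. The fourth and sixth are at most $3|t|^4$ and $15|t|^6$. Hence
$$|\Phi|=1,\quad |\Phi' t|=N|t|,\quad \langle\Phi,\Phi''[t,t]\rangle=-N^2|t|^2,\quad |\Phi''[t,t]|\le2N^2|t|^2, \tag{4}$$
and $\Phi'''$ is bounded independently of $n$.

**A function on a tree.** Take the complete $K$-ary tree of height $H=\lfloor h/14\rfloor$, with root $o$. Let $E_0=\mathbb R$ and $E_{j+1}=(\widehat E_j)^K$. A node $v$ of height $j$ carries a variable $z_v$ in the unit ball of $E_j$. Its *target* is
$$g_v=K^{-1/2}\big(\Phi(z_w)\big)_{w\text{ child of }v},$$
with $g_v=0$ at the leaves. If $v$ has parent $p$, let $y_v$ be $\sqrt K$ times the block of $z_p$ indexed by $v$. Then $|y_v|\le\sqrt K$ and
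$$|z_p-g_p|^2=\frac1K\sum_{v\text{ child of }p}|y_v-\Phi(z_v)|^2. \tag{5}$$
Define
$$f_o=-\frac{|z_o-g_o|^2}{N},\qquad f_v=-\frac{\langle y_v,\Phi'(z_v)(g_v-z_v)\rangle}{N^2}\quad(v\ne o),$$
and add $z_v/128$ to $f_v$ when $v$ is a leaf. Let $F=\sum_vf_v$. The first and second derivatives of each $f_v$ are bounded in operator norm by an absolute constant $B$.

**Lemma 5.** *Suppose that $|z_o-g_o|\le1/8$, and that $\langle\nabla_vF(z),g_v-z_v\rangle<1/256$ for all $v\ne o$. Then at least $(3K/4)^H$ leaves satisfy $|z_v|\le1/8$.*

*Proof.* Call the root *good*. Call another node $v$ good if its parent is good and $|y_v-\Phi(z_v)|\le1/4$. We show that every good node satisfies $|g_v-z_v|\le1/8$. By (5), at least $3K/4$ of its children are then good, which proves the lemma.

Let $v\ne o$ be good, with parent $p$, and put $t=g_v-z_v$. Differentiate $F$ with respect to $z_v$ in direction $t$. By (4), differentiating the factor $\Phi'(z_v)$ in $f_v$ gives
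$$-N^{-2}\langle y_v,\Phi''[t,t]\rangle\ge|t|^2/2 .$$
The other contributions have the following absolute bounds.

- The rest of $f_v$ gives at most $(\sqrt K/N+1/128)|t|$.
- The terms of the children give at most $2K|t|/N$ in total.
- The term $f_p$ gives at most $2|t|/\sqrt K$. Indeed, the derivative of $g_p$ has norm $N|t|/\sqrt K$, and either $p=o$ or $|y_p|\le5/4$.

These sum to at most $|t|/32$. Thus $|t|^2/2-|t|/32<1/256$, which forces $|t|<1/8$. ∎

**The game.** The levels $0,14,28,\dots$ of the embedded binary tree form a $K$-ary tree of height $H$. Identify its nodes with their images in $\mathcal G$. Let $T_v$ be a union of shortest paths from $v$ to its parent and children. A constant $C=C(L,\Delta)$ bounds both the size of $T_v$ and the number of these subgraphs that contain a given player.

Each player $i$ chooses, for every $v$ with $i\in T_v$, a copy $z_v^i$ of $z_v$. All copies of $z_v$ range over the same finite net of the unit ball, which contains $1$ when $v$ is a leaf. Players in no $T_v$ have zero utility. Player $v$ holds copies of all the arguments of $f_v$, and we evaluate $f_v$ at her copies. Set
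$$\phi=\sum_vf_v-J\sum_v\ \sum_{\{i,j\}\text{ edge of }T_v}|z_v^i-z_v^j|^2 .$$
Each player receives the sum of the terms that involve her action, with one exception: player $o$ ignores the penalties on $z_o$.

We choose $J$ large, then $\varepsilon_1$ small, then the nets fine. Both $J$ and $\varepsilon_1$ depend only on $L$ and $\Delta$. Dividing the utilities and $\varepsilon_1$ by a constant $C'(L,\Delta)$ then ensures (1) and defines $\varepsilon$.

**Its equilibria.** Consider an $\varepsilon_1$-Nash equilibrium of the unscaled game, and let $z_v^i$ now denote expected values. The penalties are quadratic. So, up to a constant, the expected utility $U_i$ of an action of $i$ is obtained by replacing her neighbours' copies by their means.

For large $J$, the function $U_i$ is concave on the product of the balls. For $i\ne o$ this holds because each of her copies is penalized. For $i=o$, the second derivative of $f_o$ is a nonpositive square plus a bounded quadratic form in her penalized copies.

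By Jensen's inequality and the fineness of the nets, the mean action of $i$ maximizes $U_i$ up to $2\varepsilon_1$. Put $z_v=z_v^v$. For player $o$ we get $|z_o-g_o|^2\le2N\varepsilon_1$, with $g_o$ evaluated at her copies. For every copy other than $z_o^o$, a step of relative length $\sqrt{\varepsilon_1}$ towards any point $z'$ of the ball gives
$$\langle\nabla_{z_v^i}\phi,\ z'-z_v^i\rangle\le\tau,\qquad \tau=O_J(\sqrt{\varepsilon_1}).$$
Sum over $i\in T_v$, taking $z'=z_o$ if $v=o$. With $f_i=0$ for players outside the $K$-ary tree, we obtain
$$2J\sum_{\{i,j\}\text{ edge of }T_v}|z_v^i-z_v^j|^2+\sum_{i\in T_v}\langle\nabla_vf_i,\ z'-z_v^i\rangle\le C\tau. \tag{6}$$

The second sum is at least $-2BC$. Since $T_v$ is connected, all copies of $z_v$ lie within $O(J^{-1/2})$ of $z_v$. Now drop the first sum in (6) and replace every copy by its reference value. For $v\ne o$ this gives
$$\langle\nabla_vF(z),z'-z_v\rangle\le C\tau+O(J^{-1/2}),$$
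with implied constants depending only on $L$ and $\Delta$. For suitable $J$ and $\varepsilon_1$, Lemma 5 applies. So at least $(3K/4)^H$ leaf players $v$ choose $z_v^v$ with mean at most $1/8$.

**Its maximizers.** At a maximizer of $\phi$, every leaf has $z_v^v\ge1/2$. Otherwise set all copies of $z_v$ to $1$. No penalty increases, the linear term gains more than $2^{-8}$, and the two other affected terms lose at most $8\sqrt K/N=2^{-14}$.

By Section 2.3, the same holds for the potential of $u_{\mathcal P}$, except for the at most $(\Delta+1)C$ leaves whose variable is held in $B_1(o)$. A variable in $[-1,1]$ with mean at most $1/8$ is below $1/2$ with probability at least $1/4$. Finally, $(3K/4)^H-(\Delta+1)C\ge2^{h/2}$ for large $h$. ∎

### 4.2 Two tools for screening

From now on fix a perturbed potential game, a maximizer $x^*$, and $\eta=\varepsilon/3$. We may assume $\varepsilon\le1$. The *displacement* of a set $S$ of players is $\sum_{i\in S}|\sigma_i-x_i^*|$.

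**Lemma 6.** *Let $W\supseteq D$ and $r=2\lceil M/\eta\rceil$. Suppose that at $\sigma$ all players in $B_r(W)$ are $\eta$-stable, and that each component of $B_r(W)\setminus W$ has displacement at most $M$. Then some $\varepsilon$-equilibrium equals $x^*$ outside $B_r(W)$.*

*Proof.* Divide each component into layers by distance from $W$. Some pair of layers $2j-1,2j$ has displacement at most $\eta$. Reset to $x^*$ the layers from $2j$ on, and everybody outside $B_r(W)$.

By (2), players in layer $2j-1$ are $3\eta$-stable, and those in layer $2j$ are $2\eta$-stable. Every other player sees either $\sigma$ or $x^*$ on her whole closed neighbourhood. ∎

For $i\notin D$ and actions $a,b$, the *move* $(i,a,b)$ transfers from $a$ to $b$ the mass
$$\min\{\sigma_i(a),\ (u_i(b,\sigma_{-i})-u_i(a,\sigma_{-i})-\eta)^+\}.$$
A move is continuous in $\sigma$ and raises $\phi$ by at least $\eta$ times its mass. A player outside $D$ is $\eta$-stable exactly when all her moves have mass zero.

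A *run* is a finite sequence of moves, and $m_i$ denotes the total mass moved by $i$. A *sweep* performs every move once, in a fixed order. A run is *closed on $U$* if it starts at $x^*$ outside $U$ and every player in $U$ ends with her initial strategy.

**Lemma 7.** *Let $U\supseteq B_1(D)$. Suppose that every run closed on $U$ satisfies $\sum_{j\in\mathcal N_i}m_j\le\eta/2$ for all $i\in D$. Then there is an $\eta$-equilibrium in which $\mathcal V\setminus U$ has displacement at most $|U|/\eta$.*

*Proof.* Given mixed strategies on $U$, complete them by $x^*$ to a profile $\sigma$ and perform $n$ sweeps. To $i\in U\setminus D$ assign her final strategy. To $i\in D$ assign the projection of $\sigma_i+u_i(\cdot,\sigma_{-i})$ onto her simplex. By Brouwer's theorem this map has a fixed point. It gives a run closed on $U$, at whose start all defects play best responses. By (2), they are $\eta$-stable throughout the run.

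The initial and final profiles differ only outside $U$, where nobody is adjacent to a defect. By (3), the increase of $\phi$ is unchanged if we put the defects at $x^*$ in both profiles. The final value is then at most $\phi(x^*)$, and the initial value is at least $\phi(x^*)-|U|$. Hence $\sum_im_i\le|U|/\eta$.

Some sweep therefore moves a total mass of at most $|U|/(\eta n)$. Take a limit point, as $n\to\infty$, of the profiles at the start of these sweeps. By continuity every move has mass zero there. The stability of the defects and the bound on the displacement pass to the limit. ∎

### 4.3 Proof of Theorem 2

We construct a set $U$ of bounded size that satisfies the hypothesis of Lemma 7. Let $|D|\le k$, and let $\Delta$ bound the degrees. Treating components separately, we may assume that $\mathcal G$ is connected and $D$ is nonempty. Write $d(v)$ for the distance from $v$ to $D$.

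**Pieces.** Call a bridge $e=(p,v)$ *outgoing* if the side $V_e$ containing $v$ is disjoint from $B_1(D)$. Neither endpoint is then a defect. Deleting the outgoing bridges leaves *pieces*: a core containing $B_1(D)$, and some bridgeless components.

The core is a tree of bridgeless components with at most $k(\Delta+1)$ leaves. A ball of radius $s$ in it meets at most $k(\Delta+1)(s+1)$ of these components. So a single subexponential function $\gamma$ bounds the growth of all pieces.

For a set $S$, let $\phi^S(x)=\phi(x_S,x^*_{-S})-\phi(x^*)$. For an outgoing bridge put $\phi_e=\phi^{\{p,v\}}-\phi^{\{p\}}-\phi^{\{v\}}$. Then
$$\phi-\phi(x^*)=\sum_{\text{pieces }P}\phi^P+\sum_{e}\phi_e . \tag{7}$$
To see this, expand $\phi$ by inclusion–exclusion around $x^*$. By (3), a term vanishes if it involves a player outside $D$ and one of her non-neighbours. Each remaining term lies within a piece or on an outgoing bridge.

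By (1), $|\phi_e|\le2$, and the first and mixed second differences of $\phi_e$ are at most $2$ in absolute value.

**The set $U$.** Put
$$q=1+\eta/2,\qquad\lambda=(1+\eta/4)^{-1},\qquad\delta=\eta^2/(8\Delta),$$
and let $R$ be a radius to be fixed below. We define numbers $A(v)$ and $\kappa(e)$ recursively, starting from the outermost pieces. For $v$ in a piece $P$, let
$$A(v)=\sum_{e'=(p',v'):\,p'\in P}q^{-d(v,p')}\kappa(e')+\sum_{s\ge1,\ s>R-d(v)}q^{-s}\gamma(s).$$
Call $e=(p,v)$ *cut* if $d(v)>R$ or $\lambda A(v)>2$, and then set $\kappa(e)=2$. Otherwise set $\kappa(e)=\lambda A(v)$ if $A(v)>\delta$, and $\kappa(e)=0$ if not. Define
$$U=B_R(D)\setminus\bigcup_{e\text{ cut}}V_e .$$

**Work across bridges.** Fix a run closed on $U$. For $e=(p,v)$, let $w_e$ be the total change of $\phi_e$ caused by the moves of $p$. We claim that every outgoing bridge not lying beyond a cut bridge satisfies
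$$w_e\le\kappa(e)+\frac{\eta}{2\Delta}\,m_p . \tag{8}$$
We argue by induction from the outside.

Suppose that $e$ is cut. The function $\phi_e+\phi^{V_e}$ starts at $0$ and ends at a value at most $2$. Moves in $V_e$ do not decrease it. Hence $w_e\le2$.

Suppose that $e$ is not cut. Then $p,v\in U$, so the moves of $v$ change $\phi_e$ by $-w_e$. We have
$$w_e\le2m_v\qquad\text{and}\qquad w_e\le2m_pm_v . \tag{9}$$
The first bound is immediate. For the second, evaluate each move of $p$ at the initial strategy of $v$. This changes its contribution by at most $2m_v$ times its mass. The new contributions sum to zero, since $p$ returns to her initial strategy.

Let $P$ be the piece of $v$. Put $S_s=B_s(v)\cap P$ and $M_s=\sum_{i\in S_s}m_i$. Let $I_s$ be the increase of $\phi^{S_s}$ over the run. It is zero for $s\le R-d(v)$, and it is always at most $\gamma(s)$.

By (7), a move in $S_{s-1}$ changes $\phi^{S_s}$ by its effect on $\phi$ minus its effect on the bridge terms. A move in $S_s\setminus S_{s-1}$ lowers $\phi^{S_s}$ by at most its mass. So for $s\ge1$,
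$$I_s\ge\eta M_{s-1}-(M_s-M_{s-1})+w_e-\sum_{e':\,p'\in S_{s-1}}w_{e'} .$$
Using (8) for the bridges $e'$, we get
$$M_s\ge qM_{s-1}+w_e-\sum_{e':\,p'\in S_{s-1}}\kappa(e')-I_s .$$
We now use exponential weights, as do Babichenko and Tamuz (2016). Multiply by $q^{-s}$ and sum over $s\ge1$. The terms in $M_s$ telescope, and we obtain
$$\frac\eta2\,m_v+w_e\le A(v). \tag{10}$$

With the first bound in (9), this gives $w_e\le\lambda A(v)$. If $A(v)\le\delta$ and $w_e>0$, then (10) gives $m_v\le\eta/(4\Delta)$, and the second bound in (9) gives $w_e\le\eta m_p/(2\Delta)$. This proves (8).

The same computation in the core, which has no entering bridge, gives
$$\frac\eta2\,m_j\le A(j)\qquad\text{for } j\in B_1(D). \tag{11}$$

**Using supramenability.** Choose $\ell$ such that
$$(2\Delta+1)\sum_{s>\ell}q^{-s}\gamma(s)\le(1-\lambda)\delta/2 .$$
If $d(v)\le R-\ell$ and $P$ is the piece of $v$, then
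$$A(v)\le\sum_{e':\,p'\in P,\ d(v,p')\le\ell}\kappa(e')+(1-\lambda)\delta/2 . \tag{12}$$
Call a bridge *live* if $\kappa>0$. The *successors* of $e=(p,v)$ are the live bridges in the sum (12).

For $d(v)\le R$ we have $\kappa(e)\le\min\{2,\lambda A(v)\}$, and $A(v)>\delta$ if $e$ is live. So wherever (12) applies, every live bridge has a successor.

Choose $t$ with $2\lambda^{t-1}\le\delta/2$. Suppose that a live bridge $e=(p,v)$ started a chain of $t$ bridges with exactly one successor each. Iterating (12) would give $A(v)\le2\lambda^{t-1}+\delta/2\le\delta$, which is impossible. So every chain reaches a bridge with two successors in fewer than $t$ steps.

Distinct successors have disjoint sides $V_{e'}$. The far endpoints of the branching bridges therefore form an $L$-embedded binary tree with $L=t(\ell+1)$, which can be continued as long as (12) applies. By supramenability its depth is bounded. Hence there is $R_0$, depending only on the class, $k$ and $\varepsilon$, such that no bridge with $d(v)\le R-R_0$ is live.

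Take $R=R_0+\ell+2$. For $j\in B_1(D)$, (12) gives $A(j)\le\delta$, and (11) gives $m_j\le\eta/(4\Delta)$. Thus Lemma 7 applies. Since $|U|\le k(\Delta+1)^R$, Lemma 6 with $W=B_R(D)$ and $M=|U|/\eta$ completes the proof. ∎

### 4.4 Proof of Theorem 3

Put $r=2\lceil1/\eta^2\rceil$, so that $R=1+kr$. We may assume that $D$ is nonempty. The number of components of $B_{1+jr}(D)$ is nonincreasing in $j$ and lies between $1$ and $k$. So it is the same for $j$ and $j+1$, for some $0\le j\le k-1$. Let $W=B_{1+jr}(D)$.

Since $B_r(W)$ induces a forest, each component of $B_r(W)\setminus W$ has exactly one neighbour in $W$. Call such a neighbour $c$ a *gate*, and let $Y_c$ be the union of the components attached to it. Gates are not defects. Fix everybody outside $B_r(W)$ at $x^*$.

**The response of a gate.** Let $\xi\in[0,1]$ be the probability of the second action of $c$, and let $z$ be a mixed profile on $Y_c$. With all remaining players at $x^*$, put
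$$\psi(\xi,z)=\phi(\xi,z)-\phi(\xi,x^*_{Y_c}).$$
Then $\psi(\xi,x^*_{Y_c})=0$, and $\psi\le1$ by (1) and the maximality of $x^*$.

By (3), the gains of the players in $Y_c$ are those of $\psi$, whatever the rest of $W$ plays. The gain of $c$ from her first action to her second is $\theta_c(\sigma_W)+\partial_\xi\psi$, where $\theta_c(\sigma_W)\in[-1,1]$ is that gain when $Y_c$ plays $x^*$.

Let $\Lambda_c$ be the compact set of points $(\xi,\theta)\in[0,1]\times[-2,2]$ for which some $z$ satisfies the following three conditions:

- $z$ has displacement at most $1/\eta$;
- all players in $Y_c$ are $\eta$-stable at $(\xi,z)$;
- $\xi$ maximizes $\xi'\mapsto\theta\xi'+\psi(\xi',z)$ on $[0,1]$.

We use the existence theorem for generating functions (Sikorav, 1987; see also Viterbo, 1992) in the following form. Let $\Gamma\subset S^1\times\mathbb R$ be a smooth embedded noncontractible closed curve with $\oint_\Gamma\theta\,d\xi=0$. Such a curve is Hamiltonian isotopic to the zero section. Hence there is a smooth function $S(\xi,\zeta)$ on some $S^1\times\mathbb R^m$, equal to a nondegenerate quadratic form $Q(\zeta)$ outside a compact set, such that
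$$\Gamma=\{(\xi,\partial_\xi S):\ \partial_\zeta S=0\}.$$

**Lemma 8.** *Every neighbourhood of $\Lambda_c$ in the rectangle contains a path from the side $\theta=-2$ to the side $\theta=2$.*

*Proof.* Suppose not. Tile the rectangle by small closed squares. Those meeting $\Lambda_c$ do not connect the bottom to the top, even through corners. So those avoiding $\Lambda_c$ connect the left side to the right side through edges. This gives a smooth simple arc from $\xi=0$ to $\xi=1$ that avoids $\Lambda_c$. Close it in $(\mathbb R/2\mathbb Z)\times\mathbb R$ by a graph over $[1,2]$, chosen so that $\oint\theta\,d\xi=0$. Let $S$ generate the resulting curve $\Gamma$.

Consider $G=\psi(\xi,z)+S(\xi,\zeta)$, with $\xi\in[0,1]$. A *round* consists of one projected gradient ascent step in $(\xi,\zeta)$, with a small fixed step size $\alpha$, followed by one sweep of the moves of $Y_c$. Since $\nabla S$ is Lipschitz, the gradient step raises $G$ by at least its squared length divided by $2\alpha$.

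Perform $n$ rounds starting from $(\xi_0,\zeta_0,x^*_{Y_c})$. Then
$$\zeta_n=(I+\alpha Q'')^n\zeta_0+b(\xi_0,\zeta_0),$$
where $b$ is bounded and continuous. The matrix $I-(I+\alpha Q'')^n$ is invertible, because $Q$ is nondegenerate and $\alpha\|Q''\|<1$. Apply Brouwer's theorem to the map
$$(\xi_0,\zeta_0)\mapsto\big(\xi_n,\ (I-(I+\alpha Q'')^n)^{-1}b\big).$$
We obtain a starting point with $(\xi_n,\zeta_n)=(\xi_0,\zeta_0)$.

Along this trajectory $S$ returns to its initial value, so $G$ increases by at most $1$. The displacement of $z$ therefore never exceeds $1/\eta$, and some round raises $G$ by at most $1/n$. At the start of that round $\partial_\zeta S$ is small, so $\zeta$ lies in a bounded set.

Take a limit point $(\xi,\zeta,z)$ as $n\to\infty$. It is fixed by the gradient step and by every move. With $\theta=\partial_\xi S$, the point $(\xi,\theta)$ lies on $\Gamma$, hence on the arc. It also lies in $\Lambda_c$, a contradiction. ∎

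**Assembling an equilibrium.** For each gate choose a path $(\xi_c(s),\vartheta_c(s))$, $s\in[0,1]$, as in Lemma 8 and within distance $\tau$ of $\Lambda_c$. Take as variables a parameter $s_c$ for each gate, who plays $\xi_c(s_c)$, and a mixed strategy for each other player in $W$.

Map $s_c$ to the projection onto $[0,1]$ of $s_c+\theta_c(\sigma_W)-\vartheta_c(s_c)$. Map each remaining $\sigma_i$ to the projection of $\sigma_i+u_i(\cdot,\sigma_{-i})$ onto her simplex. This is well defined because all her neighbours are in $W$.

Brouwer's theorem gives a fixed point. There the players of $W$ other than gates play best responses. Also $\vartheta_c(s_c)=\theta_c(\sigma_W)$, since $\vartheta_c$ runs from $-2$ to $2$ and $|\theta_c|\le1$.

Letting $\tau\to0$ along a subsequence, we obtain $(\xi_c,\theta_c(\sigma_W))\in\Lambda_c$ for every gate. Fill each $Y_c$ with a corresponding $z$. All players in $B_r(W)$ are now $\eta$-stable. Lemma 6 with $M=1/\eta$ completes the proof. ∎

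## 5. Conclusion

Locality of the harmonic component does not imply locality of its effect on equilibria. On bounded-degree graphs with unrestricted finite action sets, supramenability is necessary for screening. It is also sufficient when the bridgeless components have subexponential growth. With two actions, screening holds on every locally tree-like graph.

Two questions are left open. The first is whether every supramenable class of bounded degree screens. Among Cayley graphs, the only case not decided here is that of supramenable groups of exponential growth, whose existence is a question going back to Rosenblatt (1974). The second is whether bounded-degree trees screen when the number of actions is fixed and at least three.
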